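\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Hilb}{\mathrm{H}}
\newcommand{\Ten}[1]{\bm{\mathscr{#1}}}
\newcommand{\Bat}[1]{\bm{\mathsf{#1}}}
\newcommand{\Mat}[1]{\mathsf{#1}}
\newcommand{\trans}{\intercal}
\newcommand{\pinv}{\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\gr}{\gamma^{(r)}}
\newcommand{\gc}{\gamma^{(c)}}
\newcommand{\Fro}[1]{\| #1 \|_{\ell_2(\Hilb)}}
\newcommand{\rankc}{\mathrm{rank_c}}
\newcommand{\rankT}{\mathrm{rank_T}}
\newcommand{\crossT}{\mathrm{cross_T}}

\title{A short proof of the error bound for Tucker-cross approximation of function-valued tensors}
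\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of the error bound of Budzinskiy, Kazeev, and Olshanskii for the Tucker-cross approximation of a perturbed tensor with entries in a Hilbert space.
As in their theorem, the index sets are assumed to preserve the Tucker rank of the unperturbed tensor.
The proof consists of one residual identity and one telescoping sum, and it uses no earlier result on cross approximation.
It yields a smaller first-order constant and an explicit remainder, valid for perturbations of any size.
The remainder depends on the pseudoinverses of the unfoldings of the sampled core.
This dependence cannot be removed in general, but it can be for minimal index sets and small perturbations.
\end{abstract}

\section{Introduction}
Solutions of a parametric PDE, sampled on a Cartesian grid of parameters, form a tensor with entries in a Hilbert space $\Hilb$.
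Budzinskiy, Kazeev, and Olshanskii \cite{bko} introduced the \emph{Tucker-cross approximation} of such \emph{function-valued tensors} and used it for reduced-order modeling.
Their approximation guarantee \cite[Thm.~3.7]{bko} concerns a tensor $\Ten{A} = \Ten{B} + \Ten{E}$ of order $d$ and index sets $I_1, \ldots, I_d$ that preserve the Tucker rank of $\Ten{B} \neq 0$.
With $\eps = \Fro{\Ten{E}}$, it reads
\begin{equation}
\label{eq:bko}
    \Fro{\Ten{B} - \crossT(\Ten{A}, I_1, \ldots, I_d)} \leq \Gamma \eps + O(\eps^2), \qquad
    \Gamma = \gamma_1 + \sum_{k=2}^{d} (\gamma_k + 1) \prod_{j=1}^{k-1} \gc_j,
\end{equation}
where $\gamma_k = \gr_k + \gc_k + 3 \gr_k \gc_k$, and the numbers $\gr_k$ and $\gc_k$, defined in \eqref{eq:gammas}, measure the conditioning of the sampled singular vectors of the $k$th unfolding of $\Ten{B}$.

This paper derives \eqref{eq:bko} from first principles.
Under the same assumptions, we prove that the error is at most $(1 + 2\mu\eps)^d\, \Gamma \eps$ for every $\Ten{E}$, where $\mu$ is the largest norm of the pseudoinverse of a transposed unfolding of $\Ten{A}(I_1, \ldots, I_d)$.
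The constant implied in \eqref{eq:bko} thus depends on $\mu$, as does the remainder of the matrix estimate on which \cite{bko} relies.
No estimate of this form holds without such dependence unless further assumptions are made (Section~\ref{subsec:remainder}).

The idea is to regard each factor of the approximation as the solution of a least-squares problem.
The coefficients that interpolate $\Ten{B}$ exactly are a trial solution of this problem, and their residual involves only $\Ten{E}$.
Applying the pseudoinverse to this residual bounds the norm of the factor and the error it commits at the same time.

\subsection{Outline}
Section~\ref{sec:matrix} treats function-valued matrices and contains the only lemma of the paper.
Section~\ref{sec:tensor} deduces the tensor bound.
The proof is complete at the end of Section~\ref{subsec:guarantee}; the rest of the paper discusses the remainder and recovers the interpolation theorem \cite[Thm.~3.5]{bko}.

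\subsection{Relation to prior work on function-valued tensors}
The proof in \cite{bko} is a telescoping argument with two inputs from Budzinskiy's work \cite{bud} on function-valued matrices.
The first is a perturbation bound for one-sided cross approximation \cite[Thm.~7.3]{bud}, modeled on that of Hamm and Huang \cite[Cor.~4.3]{hh} for scalar matrices.
Its proof uses the characterization of exact cross decompositions and a product rule for pseudoinverses; it then replaces the three factors of the exact decomposition by the perturbed ones in turn and estimates the resulting mixed products.
The second input is a bound on the norms of the factors, taken from the proof of \cite[Thm.~7.11]{bud}.

We keep the telescoping idea of \cite{bko} and replace both inputs with Lemma~\ref{lemma:main}.
The pseudoinverse of the unperturbed core does not enter its proof, so there are no two pseudoinverses to compare.
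We also telescope $\Ten{B}$ rather than $\Ten{A}$, so that all modes are treated alike.

\subsection{Related work on classical matrices and tensors}
The view of cross approximation as subsampled least squares appears in the work of Drineas, Mahoney, and Muthukrishnan \cite{dmm}.
The interpolation operators in \eqref{eq:LT} are standard: they underlie discrete empirical interpolation \cite{cs} and occur in \cite[Prop.~6.4]{hh} and \cite[Lem.~7.2]{bud}.
For scalar tensors, the Tucker-cross decomposition goes back to Caiafa and Cichocki \cite{cc}.
Error bounds for it and its rank-truncated variant are given in \cite{chhn, cww}, and mode-by-mode estimates of oblique projections are used in \cite{br}.
Huang \cite{huang} recently computed the derivative of rank-truncated cross approximation of real matrices.
For that method, it gives a smaller first-order constant than our matrix bound \eqref{eq:matrix_bound}, and we make no claim that our constants are optimal.

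\section{Cross approximation of function-valued matrices}
\label{sec:matrix}

\subsection{Function-valued matrices as operators}
Let $\Hilb$ be a Hilbert space over $\F \in \{ \mathbb{R}, \mathbb{C} \}$, and let $[n] = \{1, \ldots, n\}$.
For any array with entries in $\Hilb$, we write $\Fro{\cdot}$ for the square root of the sum of the squared norms of its entries.
A matrix $\Bat{M} \in \Hilb^{m \times n}$ is a linear operator from $\F^n$ to the Hilbert space $\Hilb^m$.
The rank of this operator is the \emph{column-rank} $\rankc(\Bat{M})$, and its Hilbert--Schmidt norm is $\Fro{\Bat{M}}$.
With $\| \cdot \|$ denoting the operator norm,
\begin{equation}
\label{eq:norms}
    \| \Bat{M} \| \leq \Fro{\Bat{M}}, \qquad \Fro{L \Bat{M} \Mat{N}} \leq \| L \| \, \Fro{\Bat{M}} \, \| \Mat{N} \|
\end{equation}
for every bounded operator $L : \Hilb^m \to \Hilb^{m'}$ and every scalar matrix $\Mat{N}$ with $n$ rows.

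A nonzero $\Bat{M}$ of column-rank $r$ has an SVD $\Bat{M} = \Bat{U} \Mat{\Sigma} \Mat{V}^\ast$, where $\Bat{U} \in \Hilb^{m \times r}$ and $\Mat{V} \in \F^{n \times r}$ have orthonormal columns and $\Mat{\Sigma}$ is positive diagonal.
Its pseudoinverse is $\Bat{M}^\pinv = \Mat{V} \Mat{\Sigma}^{-1} \Bat{U}^\ast$, and $0^\pinv = 0$.
The products $\Bat{M} \Bat{M}^\pinv$ and $\Bat{M}^\pinv \Bat{M}$ are the orthogonal projectors onto the range of $\Bat{M}$ and onto the orthogonal complement of its kernel.
The same holds for scalar matrices, which correspond to $\Hilb = \F$.

\subsection{One-sided cross approximation}
Given rows $I$ and columns $J$ of $\Bat{A}$, the matrix $\Mat{X} = \Bat{A}(I,J)^\pinv \Bat{A}(I,:)$ holds the least-squares coefficients of the columns of $\Bat{A}(I,:)$ with respect to those of $\Bat{A}(I,J)$.
The following lemma shows that these coefficients also fit the unperturbed matrix, in all of its rows.

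\begin{lemma}
\label{lemma:main}
Let $\Bat{A} = \Bat{B} + \Bat{E} \in \Hilb^{m \times n}$ with $\Bat{B} \neq 0$, and let $I \subseteq [m]$ and $J \subseteq [n]$ satisfy $\rankc(\Bat{B}(I,J)) = \rankc(\Bat{B})$.
Let $\Bat{B} = \Bat{U} \Mat{\Sigma} \Mat{V}^\ast$ be an SVD, and denote $\Bat{G} = \Bat{A}(I,J)$, $\Mat{X} = \Bat{G}^\pinv \Bat{A}(I,:)$, $\eps = \Fro{\Bat{E}}$, and
\[
    \gr = \| \Bat{U}(I,:)^\pinv \|, \qquad \gc = \| \Mat{V}(J,:)^\pinv \|, \qquad \omega = \gc + (1 + \gc) \| \Bat{G}^\pinv \| \eps.
\]
Then
\[
    \| \Mat{X} \| \leq \omega, \qquad \Fro{\Bat{B} - \Bat{B}(:,J) \Mat{X}} \leq \gr (1 + \gc + \omega) \eps.
\]
\end{lemma}
\begin{proof}
Since $\Bat{B}(I,J) = \Bat{U}(I,:) \Mat{\Sigma} \Mat{V}(J,:)^\ast$ has the same rank as $\Mat{\Sigma}$, the left factor is injective and the right factor is surjective.
Hence $\Mat{T} = (\Mat{V}(J,:)^\ast)^\pinv \Mat{V}^\ast$ and $L = \Bat{U}\, \Bat{U}(I,:)^\pinv$ satisfy
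\begin{equation}
\label{eq:LT}
    \Bat{B} = \Bat{B}(:,J) \Mat{T}, \qquad \Bat{B}(:,J) = L \Bat{B}(I,J), \qquad \| \Mat{T} \| \leq \gc, \qquad \| L \| \leq \gr.
\end{equation}
By the first equality, $\Bat{B}$ cancels from the residual of $\Mat{T}$:
\[
    \Bat{F} = \Bat{A}(I,:) - \Bat{G} \Mat{T} = \Bat{E}(I,:) - \Bat{E}(I,J) \Mat{T}, \qquad \Fro{\Bat{F}} \leq (1 + \gc) \eps.
\]
Applying $\Bat{G}^\pinv$, we get
\[
    \Mat{X} = \Bat{G}^\pinv \Bat{G} \Mat{T} + \Bat{G}^\pinv \Bat{F}, \qquad \text{that is,} \qquad \Mat{T} - \Mat{X} = (\Mat{I} - \Bat{G}^\pinv \Bat{G}) \Mat{T} - \Bat{G}^\pinv \Bat{F}.
\]
As $\Bat{G}^\pinv \Bat{G}$ is an orthogonal projector, both $\| \Mat{X} \|$ and $\| \Mat{T} - \Mat{X} \|$ are at most $\omega$.
Moreover, $\Bat{G} (\Mat{T} - \Mat{X}) = -\Bat{G} \Bat{G}^\pinv \Bat{F}$, so \eqref{eq:LT} and $\Bat{B}(I,J) = \Bat{G} - \Bat{E}(I,J)$ give
\[
    \Bat{B} - \Bat{B}(:,J) \Mat{X} = L \Bat{B}(I,J) (\Mat{T} - \Mat{X}) = -L \big[ \Bat{G} \Bat{G}^\pinv \Bat{F} + \Bat{E}(I,J) (\Mat{T} - \Mat{X}) \big].
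\]
By \eqref{eq:norms}, the $\ell_2(\Hilb)$ norm of the right-hand side is at most $\gr [ (1 + \gc) \eps + \eps \omega ]$.
\end{proof}

\begin{remark}
Adding $\Fro{\Bat{E}(:,J) \Mat{X}} \leq \omega \eps$ to the second bound of the lemma yields
\begin{equation}
\label{eq:matrix_bound}
    \Fro{\Bat{B} - \Bat{A}(:,J) \Mat{X}} \leq (\gr + \gc + 2 \gr \gc) \eps + (1 + \gr)(1 + \gc) \| \Bat{G}^\pinv \| \eps^2.
\end{equation}
This is \cite[Thm.~3.6]{bko} with $2$ in place of $3$.
The remainder is exactly the one that \cite[Thm.~7.3]{bud} and \cite[Cor.~4.3]{hh} give in terms of $\eps$.
\end{remark}

\section{Cross approximation of function-valued tensors}
\label{sec:tensor}

\subsection{Tucker-cross approximation}
We recall the definitions of \cite{bko}.
For $\Ten{A} \in \Hilb^{n_1 \times \cdots \times n_d}$, the transposed mode-$k$ unfolding $\Bat{A}_{(k)}^\trans$ is the function-valued matrix with column index $i_k$ and row index $(i_l)_{l \neq k}$ whose entries are $\Ten{A}(i_1, \ldots, i_d)$.
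The \emph{Tucker rank} $\rankT(\Ten{A})$ is the tuple of the column-ranks of these $d$ matrices.
The mode-$k$ product $\Ten{A} \times_k \Mat{N}$ with a scalar matrix $\Mat{N}$ is the tensor whose transposed mode-$k$ unfolding is $\Bat{A}_{(k)}^\trans \Mat{N}^\trans$.
Products in distinct modes commute.

Fix nonempty sets $I_k \subseteq [n_k]$, and let $\Ten{G} = \Ten{A}(I_1, \ldots, I_d)$ and $K_k = \prod_{l \neq k} I_l$.
The sampled mode-$k$ fibers form the matrix $\Bat{R}_k = \Bat{A}_{(k)}^\trans(K_k, :)$, and $\Bat{G}_{(k)}^\trans = \Bat{A}_{(k)}^\trans(K_k, I_k)$.
The \emph{Tucker-cross approximation} is
\begin{equation}
\label{eq:cross}
    \crossT(\Ten{A}, I_1, \ldots, I_d) = \Ten{G} \times_1 \Mat{X}_1^\trans \times_2 \cdots \times_d \Mat{X}_d^\trans, \qquad \Mat{X}_k = \big( \Bat{G}_{(k)}^\trans \big)^\pinv \Bat{R}_k.
\end{equation}

\subsection{Approximation guarantee}
\label{subsec:guarantee}
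For a nonzero tensor $\Ten{B}$, take SVDs $\Bat{B}_{(k)}^\trans = \Bat{U}_k \Mat{\Sigma}_k \Mat{V}_k^\ast$ and set
\begin{equation}
\label{eq:gammas}
    \gr_k = \| \Bat{U}_k(K_k, :)^\pinv \|, \qquad \gc_k = \| \Mat{V}_k(I_k, :)^\pinv \|.
\end{equation}
These are the constants of \cite[Thm.~3.7]{bko}, and they define $\gamma_k$ and $\Gamma$ as in \eqref{eq:bko}.

\begin{theorem}
\label{theorem:main}
Let $\Ten{A} = \Ten{B} + \Ten{E} \in \Hilb^{n_1 \times \cdots \times n_d}$ with $\Ten{B} \neq 0$, and let $\rankT(\Ten{B}(I_1, \ldots, I_d)) = \rankT(\Ten{B})$.
Denote $\eps = \Fro{\Ten{E}}$, $\mu_k = \| (\Bat{G}_{(k)}^\trans)^\pinv \|$, $\mu = \max_k \mu_k$, and
\[
    \omega_k = \gc_k + (1 + \gc_k) \mu_k \eps, \qquad \beta_k = \gr_k (1 + \gc_k + \omega_k).
\]
Then
\begin{equation}
\label{eq:main}
    \Fro{\Ten{B} - \crossT(\Ten{A}, I_1, \ldots, I_d)}
    \leq \bigg[ \sum_{k=1}^{d} \beta_k \prod_{j=1}^{k-1} \omega_j + \prod_{j=1}^{d} \omega_j \bigg] \eps
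    \leq (1 + 2 \mu \eps)^d \, \Gamma \eps.
\end{equation}
\end{theorem}
\begin{proof}
Let $P_k$ be the linear operator on $\Hilb^{n_1 \times \cdots \times n_d}$ that restricts the $k$th index to $I_k$ and then takes the mode-$k$ product with $\Mat{X}_k^\trans$.
On transposed mode-$k$ unfoldings, it acts as $\Bat{Y} \mapsto \Bat{Y}(:, I_k) \Mat{X}_k$.
By the rank assumption, Lemma~\ref{lemma:main} applies to $\Bat{A}_{(k)}^\trans$ with rows $K_k$ and columns $I_k$, and it gives
\[
    \| P_k \| \leq \omega_k, \qquad \Fro{\Ten{B} - P_k \Ten{B}} \leq \beta_k \eps.
\]
The approximation \eqref{eq:cross} equals $P_1 \cdots P_d \Ten{A}$, so the first inequality follows from
\begin{equation}
\label{eq:telescope}
    \Ten{B} - P_1 \cdots P_d \Ten{A} = \sum_{k=1}^{d} P_1 \cdots P_{k-1} (\Ten{B} - P_k \Ten{B}) - P_1 \cdots P_d \Ten{E}.
\end{equation}

For the second, note that $\gc_k \geq 1$, because $\Mat{V}_k(I_k,:)$ is a nonzero submatrix of an isometry.
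With $\kappa = 1 + 2 \mu \eps$, we thus have $\omega_k \leq \kappa \gc_k$ and $\beta_k \leq \kappa \gr_k (1 + 2 \gc_k) \leq \kappa (\gamma_k - \gc_k)$.
The bracket in \eqref{eq:main} is therefore at most
\[
    \kappa^d \bigg[ \sum_{k=1}^{d} (\gamma_k - \gc_k) \prod_{j=1}^{k-1} \gc_j + \prod_{j=1}^{d} \gc_j \bigg]
    \leq \kappa^d \sum_{k=1}^{d} \gamma_k \prod_{j=1}^{k-1} \gc_j \leq \kappa^d \, \Gamma. \qedhere
\]
\end{proof}

Expanding $(1 + 2\mu\eps)^d$ gives \eqref{eq:bko}.
For instance, the error is at most $\Gamma \eps + 4 d \Gamma \mu \eps^2$ whenever $2 d \mu \eps \leq 1$.
Theorem~\ref{theorem:main} itself restricts neither the size of $\Ten{E}$ nor the amount of oversampling.
The smaller first-order constant is not paid for in the remainder: $(\beta_k + \omega_k)\eps$ is the right-hand side of \eqref{eq:matrix_bound} for the $k$th unfolding, so it never exceeds the matrix bound used for that mode in \cite{bko}.

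\subsection{The remainder term}
\label{subsec:remainder}
The constant implied in \eqref{eq:bko} is left unspecified in \cite{bko}.
We now show when it can be chosen independently of $\Ten{E}$, and that this is not always possible.
Let $(r_1, \ldots, r_d) = \rankT(\Ten{B})$, and let $\sigma_k$ be the smallest diagonal entry of $\Mat{\Sigma}_k$.

\paragraph{Minimal index sets}
Suppose, in the setting of Theorem~\ref{theorem:main}, that $\rankc(\Bat{G}_{(k)}^\trans) \leq r_k$ for every $k$, which is automatic when $|I_k| = r_k$.
By \eqref{eq:LT}, we have $\Bat{B}_{(k)}^\trans = L\, \Bat{B}_{(k)}^\trans(K_k, I_k) \Mat{T}$, so the $r_k$th singular value of the middle factor is at least $\sigma_k / (\gr_k \gc_k)$.
A perturbation of norm at most $\eps$ changes it by at most $\eps$.
Hence
\[
    \mu_k \leq \frac{2 \gr_k \gc_k}{\sigma_k} \quad \text{whenever} \quad \eps \leq \frac{\sigma_k}{2 \gr_k \gc_k}.
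\]
In this case, \eqref{eq:bko} holds as $\eps \to 0$ with a constant that depends only on $\Ten{B}$ and the index sets.

\paragraph{Oversampling}
If $\rankc(\Bat{G}_{(k)}^\trans) > r_k$ for some $k$, then $\mu \geq 1/\eps$.
The bound \eqref{eq:main} remains valid, but its remainder is no longer of higher order, and the same is true of the remainders in \cite{bud, hh}.
The following example, close to \cite[Ex.~1]{huang}, shows that the dependence on $\mu$ is necessary.
Take $\Hilb = \mathbb{R}$, $d = 2$, $I_1 = I_2 = \{1, 2\}$, and
\[
    \Ten{B} = \begin{bmatrix} 1 & 0 & 0 \\ 0 & 0 & 0 \\ 0 & 0 & 0 \end{bmatrix}, \qquad
    \Ten{E} = \begin{bmatrix} 0 & 0 & 0 \\ 0 & t^2 & t \\ 0 & t & 0 \end{bmatrix}, \qquad t > 0.
\]
The rank assumption holds, and $\Ten{G} = \mathrm{diag}(1, t^2)$.
The $(3,3)$ entry of the approximation is $t \cdot t^{-2} \cdot t = 1$, so the error is at least $1$, although $\eps \to 0$ as $t \to 0$.

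\begin{remark}
Telescoping $\Ten{B}$ also allows one to remove the products of $\gc_j$ from the sum in \eqref{eq:bko}.
In the $k$th summand of \eqref{eq:telescope}, each $P_j$ with $j < k$ acts on a tensor $\Ten{Y}$ obtained from $\Ten{B}$ by products in modes other than $j$.
The kernel of $\Bat{Y}_{(j)}^\trans$ then contains that of $\Bat{B}_{(j)}^\trans$, so $\Bat{Y}_{(j)}^\trans = \Bat{Y}_{(j)}^\trans (\Bat{B}_{(j)}^\trans)^\pinv \Bat{B}_{(j)}^\trans$ and
\[
    (\Ten{Y} - P_j \Ten{Y})_{(j)}^\trans = \Bat{Y}_{(j)}^\trans \big( \Bat{B}_{(j)}^\trans \big)^\pinv (\Ten{B} - P_j \Ten{B})_{(j)}^\trans.
\]
Thus $\Fro{P_j \Ten{Y}} \leq (1 + \beta_j \eps / \sigma_j) \Fro{\Ten{Y}}$, and $\omega_j$ can be replaced with $1 + \beta_j \eps / \sigma_j$ in the product inside the sum in \eqref{eq:main}.
For bounded $\mu$, it follows that \eqref{eq:bko} holds with $\sum_{k} \gr_k (1 + 2 \gc_k) + \prod_{k} \gc_k$ in place of $\Gamma$.
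\end{remark}

\subsection{Interpolation properties}
Exact recovery was not used above; it is the case $\Ten{E} = 0$ of Theorem~\ref{theorem:main}.
This leads to a short proof of \cite[Thm.~3.5]{bko} as well.

\begin{corollary}
Let $\Ten{A} \neq 0$ and $\Ten{C} = \crossT(\Ten{A}, I_1, \ldots, I_d)$. Then
\begin{enumerate}
    \item $\Ten{C}(I_1, \ldots, I_d) = \Ten{G}$ and $\rankT(\Ten{C}) = \rankT(\Ten{G})$;
    \item $\Bat{C}_{(k)}^\trans(K_k, :) = \Bat{R}_k$ if and only if $\rankc(\Bat{G}_{(k)}^\trans) = \rankc(\Bat{R}_k)$;
    \item $\Ten{C} = \Ten{A}$ if and only if $\rankT(\Ten{G}) = \rankT(\Ten{A})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\Mat{X}_l(:, I_l) = (\Bat{G}_{(l)}^\trans)^\pinv \Bat{G}_{(l)}^\trans$, we have $\Ten{G} \times_l \Mat{X}_l(:, I_l)^\trans = \Ten{G}$ for every $l$.
Therefore $\Ten{C}(I_1, \ldots, I_d) = \Ten{G}$, and $\Bat{C}_{(k)}^\trans(K_k, :) = \Bat{G}_{(k)}^\trans (\Bat{G}_{(k)}^\trans)^\pinv \Bat{R}_k$ is the projection of $\Bat{R}_k$ onto the range of its column submatrix $\Bat{G}_{(k)}^\trans$.
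This proves the second claim.
A mode product composes each unfolding with a linear map, so it cannot increase the Tucker rank.
As $\Ten{C}$ and $\Ten{G}$ are obtained from each other by mode products, their ranks agree.
This completes the first claim and gives necessity in the third.
For sufficiency, apply Theorem~\ref{theorem:main} with $\Ten{B} = \Ten{A}$.
\end{proof}

\end{document}
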